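# Smooth Convex Minimization in Polynomial Time and Almost Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods minimize a convex function in time polynomial in the dimension $d$ and in the logarithms of all other parameters, but they store a $d\times d$ matrix. Gradient methods and approximate Newton methods can avoid that matrix, but their global guarantees are polynomial in condition numbers. We show that both advantages can be had together. Consider a convex function with Lipschitz gradient and Hessian, and let $b$ bound the logarithms of the Lipschitz constants, the initial distance, the inverse accuracy and $d$. For every fixed $\delta>0$, we give a randomized algorithm that minimizes the function in time polynomial in $db$, using $O((db)^{1+\delta})$ bits of memory and only function values. The algorithm is preconditioned by a sub-sampled Hessian that is never stored. Its analysis rests on a new geometric theorem: a random subspace of dimension about $d^\delta$ sees the curvature of a convex function in all $d$ directions.

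## 1 Introduction

A basic task in machine learning and numerical computation is to solve
$$\min_{x\in\mathbb R^d}F(x)\tag{1}$$
for a smooth convex function $F$ that can be evaluated but is otherwise unknown. Suppose the smoothness constants, the initial distance and the inverse accuracy are at most $2^b$. An approximate solution then takes about $db$ bits to write down.

Nesterov's accelerated method [1] keeps only a few vectors, but its iteration count can be exponential in $b$. Sub-sampled and sketched Newton methods [2, 3, 4] bring in curvature at moderate cost. Ye and Zhang [5] combined them with acceleration for ill-conditioned problems whose Hessians are hard to approximate cheaply. Their guarantee is local and still depends polynomially on a condition number. Even with exact Hessians, the global bounds for regularized Newton methods are polynomial in the Lipschitz constant of the Hessian [6].

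Cutting-plane and random-walk methods [7, 8] run in time polynomial in $d$ and $b$. They do so by recording the shape of a convex body, which takes order $d^2$ numbers. Woodworth and Srebro [9] asked what can be achieved with less memory. Sharan, Sidford and Valiant [10] asked whether the convergence of second-order methods is possible with significantly subquadratic memory.

Most subsequent results are negative. Nearly optimal query counts require superlinear or nearly quadratic memory [11, 12, 13, 14]. For feasibility with an adversarial separation oracle, randomized algorithms with $d^{5/4-\Omega(1)}$ bits need a number of queries polynomial in the inverse accuracy [15]; see also [16]. The closest positive result we know is the recursive cutting-plane method [17]. It uses $O(d^2b/p)$ bits and $(O(db/p))^p$ queries, so it saves only a constant factor of memory while it remains polynomial.

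Can problem (1) be solved in polynomial time without quadratic memory? We prove that it can. The contributions are as follows.

- For every fixed $\delta>0$, problem (1) can be solved in $(db)^{O(1)}$ time with $O((db)^{1+\delta})$ bits (Theorem 7). To our knowledge, no polynomial-query method with $o(d^2)$ memory was known for this class. No self-concordance or finite-sum structure is assumed.
- If the Gaussian average of the Hessian of a convex function is polynomially conditioned, so is its average over a random subspace of very small dimension (Theorem 2). This holds in all directions simultaneously, including those orthogonal to the subspace.
- Consequently, the shape of a sublevel set can be recovered, up to polynomial factors, from a short record and further evaluations of $F$ (Theorem 5). Each record is read without reference to earlier ones, so the cost of reading does not grow from phase to phase.

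The exponent of the running time depends on $\delta$ and is very large, so the result concerns complexity and not practical speed. It does not cover general nonsmooth functions.

Several ingredients are known. The outer loop follows the random-walk approach of [8]. That a random linear tilt makes a minimizer nondegenerate is known in qualitative form [18]. The gradient estimator in (7) is from [19], and Section 4.1 uses classical modular arithmetic. The role of convexity in Theorem 2 resembles the rigidity arguments for degenerate Hessians that go back to [20].

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for the Frobenius norm of a tensor. The unit ball is $B$, and $\mathcal E(H)=\{x:x^THx\le1\}$. The letter $g$ denotes a standard Gaussian vector, and $\|h\|_2^2=\mathbb E|h(g)|^2$.

Fix $\delta\in(0,1]$. Constants in $O(\cdot)$ may depend on $\delta$. We put
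$$n=db,\qquad \ell=\lceil n^\delta\rceil .$$
By enlarging $b$, we may assume that $n$ exceeds any given constant. We also assume $d\ge2$.

### 2.2 Assumptions

**Assumption 1.** $F$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 2.** On $3RB$, the gradient of $F$ is $L$-Lipschitz and the Hessian is $\hat L$-Lipschitz.

The goal is a point with $F(x)\le F(x^*)+\epsilon$. The parameters are given as powers of two, and
$$d,\ R,\ 1/R,\ L,\ \hat L,\ 1/\epsilon,\ |F(0)|\ \le\ 2^b .$$
The algorithm may read $F$ to $O(b)$ binary digits at points with $O(b)$-bit coordinates. Repeated queries receive the same answer. Memory means all working storage, including any random bits that are reused.

After rescaling, $R=1$ and $\epsilon\le1\le L$. We replace $F$ by
$$F(x)+\tfrac\epsilon2\|x\|^2+L(\|x\|^2-1)_+^3$$
and keep the name $F$. It suffices to minimize the new function to accuracy $\epsilon/2$. It is $\epsilon$-strongly convex, and it satisfies Assumption 2 with constants $2^{O(b)}$.

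Let $K_\lambda=\{x:F(x)\le\lambda\}$ and $\lambda_0=F(0)+3L$. The original function exceeds its minimum by at most $L/2$ at the origin and by at most $2L$ on $B$. Hence
$$B\subseteq K_{\lambda_0}\subseteq2B,\qquad \lambda_0-\min F\le4L.\tag{2}$$

### 2.3 Gaussian Polynomials and Convex Bodies

We use four standard facts. For the first two, see [21].

**(F1)** Let $h=\sum_kh_k$ be the Hermite expansion by degree. Then $\nabla h_k=(\nabla h)_{k-1}$ and $\|\nabla h_k\|_2^2=k\|h_k\|_2^2$. The operator $\mathcal L=x\cdot\nabla-\sum_i\partial_i^2$ satisfies $\mathcal Lh_k=kh_k$.

**(F2)** Let $X$ be a standard Gaussian matrix, and let $e,e'$ be i.i.d. unit vectors. The degree-$k$ part of $X\mapsto\mathbb E_e h(Xe)$ has squared norm $\|h_k\|_2^2\,\mathbb E\langle e,e'\rangle^k$.

**(F3)** If $P$ is a polynomial of degree at most $r$ with $\|P\|_2=1$, then $\Pr(|P(g)|\le\zeta)=O(r\zeta^{1/r})$ [22].

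**(F4)** If the uniform distribution on a convex body $K$ has mean zero and identity covariance, then $B\subseteq K\subseteq(d+1)B$ [23].

Also, a standard Gaussian matrix with at most $n$ rows and columns has norm at most $3\sqrt n$, except with probability $e^{-n/2}$.

## 3 Hessians Sampled on a Random Subspace

If we store a matrix $G\in\mathbb R^{d\times\ell}$, any point $G\alpha$ is specified by only $\ell$ further numbers. We would like the Hessians at these points to represent the Hessians on the whole space.

This is false for general fields of positive semidefinite matrices. The field $xx^T$ has Gaussian mean $I$, but its average over an $\ell$-dimensional subspace has rank at most $\ell$. We show that the Hessian of a convex function cannot behave in this way.

### 3.1 Theoretical Analysis

The first result says that, at a random parameter, approximate null vectors of a polynomial matrix persist to first order.

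**Lemma 1.** *Let $\mathcal X$ be a normed space. Let $C(G):\mathbb R^d\to\mathcal X$ be a linear map that depends polynomially, with degree at most $D\ge1$, on a standard Gaussian $G\in\mathbb R^{d\times\ell}$. There is $\Lambda=(nD)^{O(1)}$, depending only on $n$ and $D$, with the following property. For each $t>0$, with probability at least $1-n^{-3}$, for every entry $G_{ji}$ and every $v$ there is a vector $w$ such that*
$$\Big\|\frac{\partial C}{\partial G_{ji}}v-Cw\Big\|+t\|w\|\le\Lambda\big(\|Cv\|+t\|v\|\big).$$

**Theorem 2.** *For each $c\ge1$ there is $a=a(c,\delta)$ such that the following holds for large $n$, with $\sigma=n^{-c}$. Let $f:\mathbb R^d\to\mathbb R$ be convex with Lipschitz gradient. Suppose that $\|\nabla f(x)\|\le n^c(1+\|x\|)$ for all $x$, and that*
$$\mathbb E\,\nabla^2f(y+g)\succeq n^{-c}I\qquad\text{whenever }\|y\|\le3\sigma\sqrt n .$$
*Let $G,G'\in\mathbb R^{d\times\ell}$ be independent standard Gaussian matrices. Let $\alpha,\beta$ be independent uniform unit vectors in $\mathbb R^\ell$. Then, with probability at least $1-n^{-2}$ over $G$ and $G'$,*
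$$\mathbb E_{\alpha,\beta}\,\nabla^2f(G\alpha+\sigma G'\beta)\succeq n^{-a}I .$$

The proofs are in Appendices B and C. Note that $a$ does not depend on the Lipschitz constant of the gradient.

The idea is as follows. Suppose a direction $v$ has almost no curvature on the subspace. Lemma 1 and the symmetry of third derivatives then give algebraic relations among certain $d\times d$ matrices. Counting dimensions forces a nilpotency relation, and convexity turns this into the vanishing of third derivatives along $v$. Induction extends the vanishing to every fixed order. But a bounded number of derivatives on the subspace nearly determine the Gaussian mean of the Hessian, and that mean is nondegenerate.

## 4 A Low-Memory Sub-sampled Hessian Method

The algorithm lowers the level $\lambda$ in phases. Call $(z,H)$ a **$q$-rounding** of $K_\lambda$ if $H\succ0$, $\lambda-F(z)\ge\epsilon/(50d)$, and
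$$z+q^{-1}\mathcal E(H)\subseteq K_\lambda\subseteq z+q\,\mathcal E(H).$$
By (2), $(0,I)$ is a $2$-rounding of $K_{\lambda_0}$. We first describe one phase in exact arithmetic. Rounding errors are treated in Section 4.2.

**Sampling.** A rounding of any polynomial quality lets us sample from the true shape of the body. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $(z,H)$ be a $q$-rounding of $K=K_\lambda$, and let $\Sigma$ be the covariance of the uniform distribution on $K$. Put*
$$\tilde\Sigma=\Sigma+(q(d+1))^{-2}H^{-1}.$$
*Then $\Sigma\preceq\tilde\Sigma\preceq2\Sigma$. Within total variation distance $\eta$, we can sample from the uniform distribution on $K$ and from $N(0,\tilde\Sigma)$, keeping $O(1)$ vectors. Each sample takes $\mathrm{poly}(d,q,1/\eta)$ arithmetic operations, evaluations of the gauge of $K-z$, and products with a matrix $V$ satisfying $V^THV=I$.*

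Let $z'$ be the mean of $n^4$ uniform samples. In the analysis we use **normal coordinates**, in which $z'=0$ and $\tilde\Sigma=I$. By Markov's inequality, $z'$ is within $0.2$ of the centroid with probability $1-O(n^{-3})$. In that case (F4) gives
$$\tfrac12B\subseteq K\subseteq(d+2)B.\tag{3}$$
These bounds do not involve $q$. All operations below commute with linear changes of coordinates, so the algorithm never computes the normal coordinates.

**The function whose Hessian is sampled.** Since $F$ may be extremely steep outside $K$, we use the gauge instead:
$$\gamma(x)=\inf\{r>0:z'+x/r\in K\},\qquad f=\tfrac12\gamma^2 .$$
The function $f$ is convex. In normal coordinates, (3) gives
$$\frac{\|x\|^2}{2(d+2)^2}\le f(x)\le2\|x\|^2,\qquad\|\nabla f(x)\|\le4\|x\|.\tag{4}$$

For $x\ne0$, put $y=x/\gamma(x)$, $s=\langle\nabla F(z'+y),y\rangle$ and $\nu=\nabla F(z'+y)/s$. Implicit differentiation of $F(z'+y)=\lambda$ yields
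$$\nabla f(x)=\gamma(x)\nu,\qquad \nabla^2f(x)=\nu\nu^T+\frac1s(I-\nu y^T)\nabla^2F(z'+y)(I-y\nu^T).\tag{5}$$

We use $f$ only when $\lambda-F(z')\ge\epsilon/(50d)$. Convexity then gives $s\ge\epsilon/(50d)$. Moreover, $K\subseteq2B$ contains a Euclidean ball of radius $2^{-O(b)}$ about $z'$. Thus the original and normal coordinates differ by factors $2^{O(b)}$.

Write $h=(I-y\nu^T)h+y(\nu^Th)$ and use the strong convexity of $F$ in (5). In either coordinate system we obtain
$$2^{-O(b)}I\preceq\nabla^2f(x)\preceq2^{O(b)}I\qquad(x\neq0).\tag{6}$$

**A base point with curvature in every direction.** Let $f_1(x)=\mathbb Ef(x+g)$ in normal coordinates. Draw $\theta,g_0,g_1,\dots$ independently from $N(0,\tilde\Sigma)$, and run
$$x_0=0,\qquad x_{k+1}=x_k-\eta\big[(f(x_k+g_k)-f(x_k))g_k-\theta\big],\qquad\bar x=\frac1T\sum_{k<T}x_k.\tag{7}$$

**Lemma 4.** *Assume (4) and (6). For suitable $T=n^{O(1)}$ and $\eta=n^{-O(1)}$, with probability $1-O(n^{-3})$,*
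$$\|\bar x\|=O(n^3),\qquad\nabla^2f_1(x)\succeq n^{-7}I\quad\text{whenever }\|x-\bar x\|\le n^{-11}.\tag{8}$$
*This remains true if each update has an additive error of norm at most $1/T$.*

*Proof.* Let $x(\theta)$ minimize $f_1(x)-\langle\theta,x\rangle$. Comparing with the value at $0$ and using (4) gives $\|x(\theta)\|=O(d^2)(1+\|\theta\|)$. By (6), the map $\theta\mapsto x(\theta)$ is smooth and has bounded Jacobian $[\nabla^2f_1(x(\theta))]^{-1}$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}[\nabla^2f_1(x(\theta))]^{-1}=\mathbb E\langle\theta,x(\theta)\rangle=O(d^3).$$
So with probability $1-O(n^{-3})$ we have $\|\theta\|\le n$, $\|x(\theta)\|=O(n^3)$ and $\nabla^2f_1(x(\theta))\succeq n^{-6}I$. Fix such a $\theta$.

For a unit vector $e$,
$$\nabla\partial_e^2f_1(x)=\mathbb E\big[\nabla f(x+g)(\langle g,e\rangle^2-1)\big].$$
This has norm $O(n^3)$ near $x(\theta)$. Therefore $\nabla^2f_1\succeq n^{-7}I$ within distance $n^{-10}$ of $x(\theta)$.

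Let $\mathrm{gap}(x)$ be the suboptimality of $x$ for the tilted function. By convexity, $\mathrm{gap}(x)<n^{-29}/2$ implies $\|x-x(\theta)\|\le n^{-11}$.

The bracket in (7) has conditional mean $\nabla f_1(x_k)-\theta$. By (4), its second moment is at most $M(1+\|x_k-x(\theta)\|^2)$ for some $M=n^{O(1)}$. Take $\eta=(MT)^{-1/2}$ and put $D_k=1+\mathbb E\|x_k-x(\theta)\|^2$. Allowing for the additive errors,
$$D_{k+1}\le(1+2/T)\big[(1+1/T)D_k-2\eta\,\mathbb E\,\mathrm{gap}(x_k)\big]\le(1+5/T)D_k-2\eta\,\mathbb E\,\mathrm{gap}(x_k).$$
Hence $D_k\le e^5D_0$. Summing over $k$ gives $\mathbb E\,\mathrm{gap}(\bar x)=O(D_0\sqrt{M/T})$. Choose $T$ to make this at most $n^{-32}$, and apply Markov's inequality. ∎

**The sub-sampled Hessian.** Set $\sigma=n^{-12}$. Draw $u/\sigma$ and the columns of $G,G'\in\mathbb R^{d\times\ell}$ independently from $N(0,\tilde\Sigma)$.

Curvature may be concentrated in exponentially thin layers, which uniform sampling would miss. We therefore sample according to curvature along $u$. For unit vectors $\alpha,\beta$ and $\xi\in[0,1]$, put
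$$y=\bar x+G\alpha+\sigma G'\beta,\qquad\psi(t)=\langle\nabla f(y+tu),u\rangle,\qquad J=\psi(1)-\psi(0).$$
Almost surely the segment from $y$ to $y+u$ avoids the origin, so $\psi'>0$ on $[0,1]$. Find $t_\xi$ with $\psi(t_\xi)=\psi(0)+\xi J$ by bisection, and define
$$Z(\alpha,\beta,\xi)=\frac{J}{\psi'(t_\xi)}\nabla^2f(y+t_\xi u).$$

Draw two uniform seeds $\omega,\omega'\in[0,1)^{2\ell+1}$. The points $\omega+j\omega'\bmod1$ are uniform and pairwise independent. We turn the $j$-th point into $(\alpha_j,\beta_j,\xi_j)$ by applying the inverse normal distribution function to two blocks of $\ell$ coordinates and normalizing each block. The last coordinate is $\xi_j$. The new approximate Hessian is
$$H'=\frac1m\sum_{j=1}^mZ(\alpha_j,\beta_j,\xi_j).\tag{9}$$

We store only the **record** $(\lambda,z',\bar x,u,G,G',\omega,\omega')$, which consists of $O(d\ell)$ numbers. Any entry of $H'$ can be recomputed from this record and evaluations of $F$.

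**Theorem 5.** *There are $a_*\ge4$ and $m=n^{O(1)}$, with $a_*$ and the exponent depending only on $\delta$, such that the following holds. Given (4), (6) and (8), with probability $1-O(n^{-2})$ we have, in normal coordinates,*
$$n^{-a_*}I\preceq H'\preceq n^{a_*}I .$$

*Proof.* The variable $t_\xi$ has density $\psi'/J$. Therefore
$$A:=\mathbb E_{\alpha,\beta,\xi}Z=\mathbb E_{\alpha,\beta}\int_0^1\nabla^2f(y+tu)\,dt .$$
Condition on $u$ with $\|u\|\le3\sigma\sqrt n$. By (4), (6) and (8), the function $x\mapsto\int_0^1f(\bar x+x+tu)\,dt$ satisfies the hypotheses of Theorem 2 with $c=12$. Thus $A\succeq n^{-a}I$ with probability $1-O(n^{-2})$.

Now take expectations over $G,G',u$ as well. The point $X_t=y+tu$ has law $N(\bar x,(1+\sigma^2+t^2\sigma^2)I)$. Integration by parts and (4) give $\mathbb E\operatorname{tr}\nabla^2f(X_t)\le n^{O(1)}$. Hence $\mathbb E\operatorname{tr}Z\le n^{O(1)}$, and Markov's inequality proves the upper bound on $H'$.

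For the lower bound we truncate at a threshold $\Theta$. With $S_t=\nabla^2f(X_t)$,
$$\mathbb E\big[\operatorname{tr}Z\;\mathbf 1\{\operatorname{tr}Z>\Theta\}\big]=\int_0^1\mathbb E\big[\operatorname{tr}S_t\;\mathbf 1\{J\operatorname{tr}S_t>\Theta\,u^TS_tu\}\big]\,dt.\tag{10}$$
The event $\|y\|+\|u\|>n^4$ has probability at most $e^{-n^2}$. By (6), it contributes at most $e^{-n}$ to (10).

Outside this event, $J\le8n^8$. Let $e$ be a top unit eigenvector of $S_t$, chosen as a function of $X_t$. Since $u^TS_tu\ge\langle u,e\rangle^2\operatorname{tr}S_t/d$, the indicator on the right of (10) forces $\langle u,e\rangle^2\le8n^9/\Theta$. Given $X_t$, the vector $u$ is Gaussian with covariance at least $\sigma^2I/2$. So the last inequality has conditional probability at most $n^{O(1)}\Theta^{-1/2}$. A suitable $\Theta=n^{O(1)}$ therefore makes (10) at most $n^{-a-4}$.

With probability at least $1-n^{-3}$ over $G,G',u$, the conditional mean of $Z\mathbf 1\{\operatorname{tr}Z\le\Theta\}$ is thus within $n^{-a-1}$ of $A$. By pairwise independence, the average of $m$ truncated samples has mean squared Frobenius error at most $\Theta^2/m$. Take $m\ge\Theta^2n^{2a+5}$. Then that average is at least $n^{-a}I/2$ with probability $1-O(n^{-2})$. Removing the truncation only adds positive semidefinite matrices. ∎

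The exponent $a_*$ does not depend on the quality $q$ of the previous rounding. This keeps the quality from deteriorating between phases. From now on $q=n^{a_*}$.

**Algorithm 1. Minimization with an implicit sub-sampled Hessian.**

1. Set $\lambda=\lambda_0$, $z=0$ and $H=I$.
2. Using $(z,H)$ and Lemma 3, compute the center $z'$ of $K_\lambda$.
3. If $\lambda-F(z')\le\epsilon/(20d)$, output $z'$.
4. Compute $\bar x$ by (7), and draw a new record.
5. Replace $H$ by the matrix (9), and erase the old record.
6. Set $z\leftarrow z'$ and $\lambda\leftarrow(\lambda+F(z'))/2$. Return to Step 2.

### 4.1 Low-Memory Sub-problem Solver

The sampler needs products with an inverse factor of $H$, although $H$ is available only one entry at a time.

**Lemma 6.** *Let $H$ be symmetric, with $O(b)$-bit dyadic entries that can be recomputed on demand, and with eigenvalues between $2^{-O(b)}$ and $2^{O(b)}$. There is a matrix $V$ with $V^THV=I$ whose entries can each be computed to $O(b)$ digits in polynomial time with $O(db)$ additional bits.*

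*Proof.* Let $H_k$ be the leading $k\times k$ block of $H$. Take the $k$-th column of $V$ to be
$$H_k^{-1}e_k\big/\sqrt{e_k^TH_k^{-1}e_k},$$
padded with zeros. Then $V^THV=I$. By Cramer's rule, it suffices to compute determinants of integer matrices $A$ of order at most $d$ with $O(b)$-bit entries.

Fix a prime $p>d$. Multiplying one coordinate vector at a time by $A$ repeatedly gives $\operatorname{tr}A^k\bmod p$ for all $k\le d$, using $O(d\log p)$ bits. Newton's identities then give $\det A\bmod p$. The determinant has $O(db)$ bits. Incremental Chinese remaindering over primes of size $(db)^{O(1)}$ recovers it within $O(db)$ bits. ∎

### 4.2 Finite Precision

Outside Lemma 6, we use fixed-point numbers with $Cb$ fractional bits, where the constant $C$ is chosen last. Call an error *negligible* if it is at most $2^{-(C-O(1))b}$. Since $n\le2^{2b}$, a sum of polynomially many negligible errors is negligible.

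*Evaluations.* By Assumption 2, finite differences with $O(Cb)$ digits give entries of $\nabla F$ and $\nabla^2F$ with negligible error. Along a ray from $z$ or $z'$, the slope of $F$ at the boundary is at least $2^{-O(b)}$. So bisection computes the gauge with negligible error.

*Sampling.* Couple the exact and rounded walks of Appendix A through the same proposals and acceptance variables. While their decisions agree, position errors only add. The acceptance probability is $2^{O(b)}$-Lipschitz in the current and proposed positions. So all decisions agree except with negligible probability. The final radial rescaling is also $2^{O(b)}$-Lipschitz, except on an event of any prescribed inverse polynomial probability. Thus the samples of a phase can be coupled with exact independent samples so that, with probability $1-O(n^{-3})$, all errors are negligible.

*The base point.* Lemma 4 allows errors in (7). Its bound on $D_k$ also shows that all iterates have polynomial norm in normal coordinates, with probability $1-O(n^{-3})$.

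*The matrix.* With probability $1-O(n^{-3})$, the following quantities are at least $n^{-O(1)}$ for all $j\le m$:

- the distances of the coordinates of $\omega+j\omega'$ from the integers;
- the norms of the Gaussian blocks defining $\alpha_j$ and $\beta_j$;
- in normal coordinates, $\|u\|$ and the distance of the $j$-th segment from the origin.

For the last distance, project the segment onto a direction orthogonal to $u$ and use the bounded Gaussian density. On this event, (5), (6) and Assumption 2 show that $t_\xi$ and $Z$ are $2^{O(b)}$-Lipschitz in the record, on a neighborhood of radius $2^{-O(b)}$. So the computed matrix differs negligibly from (9).

We define the next $H$ to be this computed dyadic matrix, with its lower triangle copied from its upper triangle. Every recomputation returns exactly the same entries, as Lemma 6 requires.

Each phase is analyzed conditionally on the computed $\lambda,z,H$. It needs only that they form a $q$-rounding. Errors therefore do not propagate between phases.

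### 4.3 Overall Complexity

**Theorem 7.** *Fix $\delta\in(0,1]$. Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $0.99$. It uses $O((db)^{1+\delta})$ bits of memory, and $(db)^{O(1)}$ function evaluations and bit operations. The implied constants depend only on $\delta$.*

*Proof.* Suppose a phase starts with a $q$-rounding. Choose the accuracy in Lemma 3 so that the total variation errors in the phase sum to at most $n^{-3}$. With probability $1-O(n^{-2})$, (3) holds and, unless the algorithm stops, so does the conclusion of Theorem 5.

Let $\Delta=\lambda-\min F$, and let $x^\circ$ be the minimizer in normal coordinates. By (3), the point $-x^\circ/(2d+4)$ lies in $K$. The center $z'$ is a convex combination of this point and $x^\circ$, with weight $1/(2d+5)$ on $x^\circ$. Hence
$$\Delta\ge\lambda-F(z')\ge\frac{\Delta}{2d+5}\ge\frac{\Delta}{5d}.\tag{11}$$
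If the algorithm stops, then $F(z')-\min F\le\Delta\le\epsilon/4$, which suffices.

Otherwise the new level $\lambda'$ satisfies $\lambda'-F(z')\ge\epsilon/(40d)$. Convexity gives $z'+\frac12(K-z')\subseteq K_{\lambda'}\subseteq K$. In the current normal coordinates,
$$\tfrac14B\subseteq K_{\lambda'}\subseteq(d+2)B .$$
By Theorem 5, $n^{-a_*/2}B\subseteq\mathcal E(H')\subseteq n^{a_*/2}B$. So $(z',H')$ is a $q$-rounding of $K_{\lambda'}$. These conclusions have enough slack to absorb negligible errors.

By (11), each phase multiplies $\Delta$ by at most $1-1/(10d)$. By (2), the algorithm stops within $O(db)=O(n)$ phases. We abort if it does not, or if a number overflows. The total failure probability is $O(1/n)$, which is at most $0.01$ for large $n$.

At most two records exist at any time. Each takes $O(d\ell b)=O(n^{1+\delta})$ bits, and the remaining workspace is no larger. The subroutines are nested to constant depth: the sampler calls Lemma 6, which requests entries of $H$, which are computed directly from one record. Each subroutine makes polynomially many calls, so the total time is polynomial. ∎

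## 5 Conclusion

We have shown that polynomial-time minimization of smooth convex functions does not require quadratic memory. A weighted sub-sampled Hessian, taken on a small random subspace and recomputed when needed, can replace the stored matrix of a cutting-plane method. The memory exponent can be brought arbitrarily close to that of writing down the answer.

Two questions remain open. The first is whether $O(db)$ bits suffice. The second is whether the result extends to general Lipschitz convex functions, for which finite differences need not recover the curvature that we sample.

## Appendix A. Sampling from a Rounded Body

We prove Lemma 3 using two known results.

- If $\pi$ is a log-concave distribution and $S_1,S_2,S_3$ is a measurable partition, then [23, 24]
$$\pi(S_3)=\Omega\big(\operatorname{dist}(S_1,S_2)\,\pi(S_1)\pi(S_2)/\mathbb E_\pi\|x\|\big).$$
- Suppose a lazy reversible chain has conductance $\phi$ and an initial density at most $M$ relative to its stationary law. After $T$ steps, its total variation error is at most $\sqrt M(1-\phi^2/2)^T$ [25].

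**Uniform samples.** Use coordinates in which $z=0$ and $H=I$. The gauge $\gamma$ of $K$ is $q$-Lipschitz and satisfies $\gamma(x)\ge\|x\|/q$. Let $\pi$ have density $e^{-\gamma}/(d!\operatorname{vol}K)$. Under $\pi$, the variable $\gamma(x)$ has the Gamma law with shape $d$, so $\mathbb E_\pi\|x\|\le qd$.

Run the lazy Metropolis walk for $\pi$, with proposals uniform in a ball of radius $\rho=1/(10q)$. In the original coordinates, each proposal takes one product with $V$. Every proposal is accepted with probability at least $0.9$. So points at distance at most $\rho/(10\sqrt d)$ have non-lazy transition laws within total variation distance $0.3$.

For a set $S$, let $S_1\subseteq S$ and $S_2\subseteq S^c$ consist of the points that cross to the other side with non-lazy probability below $1/4$. Then $\operatorname{dist}(S_1,S_2)\ge\rho/(10\sqrt d)$. The non-lazy flow across $S$ is at least $\pi(S_3)/8$, where $S_3$ is the remaining set.

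Either $S_3$ contains half the mass of $S$ or of $S^c$, or else $\pi(S_1)\pi(S_2)\ge\pi(S)\pi(S^c)/4$. In the second case we apply the isoperimetric inequality. In both cases the conductance is $\Omega(q^{-2}d^{-3/2})$.

The uniform distribution on $q^{-1}B$ is a starting law with $M\le e\,d!\,q^{2d}$. So the walk mixes in polynomial time. If $x\sim\pi$ and $U$ is uniform on $[0,1]$, then $U^{1/d}x/\gamma(x)$ is uniform on $K$.

**Gaussian samples.** The rounding property and (F4) give
$$q^{-2}\Sigma\preceq H^{-1}\preceq q^2(d+1)^2\Sigma .$$
Hence $\Sigma\preceq\tilde\Sigma\preceq2\Sigma$. For independent uniform points $x_i,x_i'\in K$, accumulate
$$\frac1{\sqrt{2T}}\sum_{i=1}^T(x_i-x_i')+\frac{Vg}{q(d+1)} .$$

Use coordinates in which $\Sigma=I$. Convolving any indicator function with the last term gives a function whose third directional derivatives are $O(q^6d^3)$. Replace the $T$ summands, one at a time, by Gaussians with the same mean and covariance. By Taylor's theorem, each replacement changes the expectation of that function by $O(q^6d^6T^{-3/2})$. The total variation distance from $N(0,\tilde\Sigma)$ is therefore $O(q^6d^6/\sqrt T)$.

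Choose $T$ to make this at most $\eta/2$, and draw each uniform point with error at most $\eta/(4T)$. ∎

## Appendix B. Proof of Lemma 1

Fix all entries of $G$ except $s=G_{ji}$. The coefficients of the polynomial $C(s)$ have ranges in a common subspace of dimension $m\le d(D+1)$. By John's theorem, the norm on this subspace is within a factor $\sqrt m$ of a Euclidean norm. Use that Euclidean norm, and put
$$\tilde C(s)=\begin{bmatrix}C(s)\\tI\end{bmatrix},\qquad\Pi(s)=\tilde C(\tilde C^T\tilde C)^{-1}\tilde C^T .$$

Each entry of the projector $\Pi$ lies in $[-1,1]$ and is a ratio of polynomials of degree at most $2dD$. It therefore has at most $4dD$ intervals of monotonicity. Thus
$$\int_{\mathbb R}\|\Pi'(s)\|\,ds\le8dD(m+d)^2 ,$$
whatever the value of $t$. The Gaussian density is at most $1$. By Markov's inequality and a union bound over the $d\ell$ entries, with probability at least $1-n^{-3}$ we have $\|\Pi'\|\le(nD)^{O(1)}$ for every entry.

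Differentiating $\Pi\tilde C=\tilde C$ gives $(I-\Pi)\tilde C'=\Pi'\tilde C$. Given $v$, choose $w$ with $\tilde Cw=\Pi\tilde C'v$. Then
$$\begin{bmatrix}C'v-Cw\\-tw\end{bmatrix}=\Pi'\begin{bmatrix}Cv\\tv\end{bmatrix}.$$
Taking norms and returning to the norm of $\mathcal X$ proves the lemma. ∎

## Appendix C. Proof of Theorem 2

Exponents written $O(1)$ depend only on $c$ and $\delta$, and never on the thresholds $t$ and $\eta$ below. We exclude a bounded number of events, each of probability $O(n^{-3})$. For large $n$, their total probability is at most $n^{-2}$.

### Step 1: Averaging over $\beta$ gives almost a polynomial

Put
$$\varphi(x)=\mathbb E_\beta f(x+\sigma G'\beta),\qquad Q(x)=\mathbb E_\beta\nabla^2f(x+\sigma G'\beta).$$
Then $Q\succeq0$, and $Q=\nabla^2\varphi$ almost everywhere. We must bound $\mathbb E_\alpha Q(G\alpha)$ from below.

Let $s=\sqrt{1+\sigma^2}$ and $h(x)=\nabla^2f(sx)$. By (F1) and the gradient bound, $\|h_k\|_2^2\le(k+1)n^{O(1)}$. Apply (F2) to the Gaussian matrix $[x,G']$ and the unit vector $(1,\sigma\beta)/s$. The part of $Q$ of total degree $k$ in $(x,G')$ has squared norm $\|h_k\|_2^2\,\mathbb E\rho^k$, where
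$$0\le\rho=1-\frac{\sigma^2\|\beta-\beta'\|^2}{2s^2}\le e^{-\sigma^2\|\beta-\beta'\|^2/4}.$$

The spherical cap bound $\Pr(\|\beta-\beta'\|\le r)\le r^{\ell-1}$ gives
$$\mathbb E\rho^k\le\int_0^\infty e^{-\tau}\Big(\frac{4\tau}{k\sigma^2}\Big)^{(\ell-1)/2}d\tau\le\Big(\frac{4\ell}{k\sigma^2}\Big)^{(\ell-1)/2}.$$
Take $D=\lceil16\ell/\sigma^2\rceil=n^{O(1)}$. For $k>D$ and $\ell\ge7$, the right side is at most $2^{1-\ell}(D/k)^3$. So the part of $Q$ of total degree above $D$ has squared norm at most $2^{-\ell}n^{O(1)}$. The same bound holds for the part whose degree in $x$ alone exceeds $D$.

Let $p$ be the Hermite truncation of $\varphi$ at degree $D+2$. By Markov's inequality and (F1), we may fix $G'$ with $\|G'\|\le3\sqrt n$ and
$$\|Q-\nabla^2p\|_2^2\le2^{-\ell}n^{O(1)},\qquad\|\nabla^2p\|_2+\|\nabla^3p\|_2\le n^{O(1)}.$$
By the hypothesis of the theorem,
$$\mathbb E\nabla^2p(g)=\mathbb EQ(g)\succeq n^{-c}I.\tag{12}$$

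For each $\alpha$, the vector $G\alpha$ is standard Gaussian. So we may also assume that $\|G\|\le3\sqrt n$ and
$$\mathbb E_\alpha|(Q-\nabla^2p)(G\alpha)|^2\le2^{-\ell}n^{O(1)},\qquad\mathbb E_\alpha\big(|\nabla^2p|^2+|\nabla^3p|^2\big)(G\alpha)\le n^{O(1)}.\tag{13}$$

For $k\ge1$, define a linear map $C_k$ into $L^1$ of the sphere, and a seminorm $N_k$, by
$$(C_kv)(\alpha)=\nabla^k\partial_vp(G\alpha),\qquad N_k(v)=\mathbb E_\alpha|(C_kv)(\alpha)| .$$
Each $C_k$ is a polynomial in $G$ of degree at most $D$. Write $\partial_{ji}=\partial/\partial G_{ji}$. Then
$$(\partial_{ji}C_kv)(\alpha)=\alpha_i\,\partial_j\nabla^k\partial_vp(G\alpha).$$
Since $|\alpha_i|\le1\le\sum_i|\alpha_i|$, we have
$$\max_{j,i}\|\partial_{ji}C_kv\|\le N_{k+1}(v)\le\sum_{j,i}\|\partial_{ji}C_kv\|.\tag{14}$$

We prove the following statement for every fixed $k$.

**(P$_k$)** *For every $a_1$ there is $a_2$ such that, for large $n$, with probability $1-O(n^{-3})$ over $G$, every $v$ with $\|v\|\le1$ and $N_1(v)\le n^{-a_2}$ satisfies $N_k(v)\le n^{-a_1}$.*

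The case $k=1$ is trivial.

### Step 2: Convexity gives (P$_2$)

Fix a power of two $r>2/\delta$. Let $\eta$ be a fixed negative power of $n$, and put $t=\eta^{3r}$. Suppose that $\|v\|\le1$ and $N_1(v)\le t$. Define the symmetric matrices
$$M(\alpha)=\nabla^2p(G\alpha),\qquad\Phi(\alpha)=\nabla^2\partial_vp(G\alpha).$$

Apply Lemma 1 to $C_1$. For each $i$, collect the vectors $w$ for $j=1,\dots,d$ as the columns of a matrix $W_i$. These matrices do not depend on $\alpha$, and
$$\|W_i\|\le n^{O(1)},\qquad\mathbb E_\alpha\|\alpha_i\Phi-MW_i\|\le n^{O(1)}t.\tag{15}$$

For $S=\{i_1<\dots<i_r\}$, write $W_S=W_{i_1}\cdots W_{i_r}$ and $\alpha_S=\alpha_{i_1}\cdots\alpha_{i_r}$. For large $n$ we have $\binom\ell r>d^2$. So there are real coefficients with
$$\sum_Sc_SW_S=0,\qquad\sum_Sc_S^2=1 .$$

The polynomial $P(\alpha)=\sum_Sc_S\alpha_S$ has $\|P\|_2=1$. Write $\alpha=g/\|g\|$. The norm $\|g\|$ is independent of $\alpha$, and it is at most $\sqrt{2\ell}$ with probability at least $1/2$. Therefore (F3) gives
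$$\Pr_\alpha(|P(\alpha)|<\eta^r)=O(r\sqrt\ell\,\eta).$$

Combine this with (13), (15) and Markov's inequality. Outside a set of $\alpha$ of measure at most $n^{O(1)}\eta$, we have
$$\max_i\|\alpha_i\Phi-MW_i\|\le t/\eta,\quad\|M-Q\|\le t/\eta,\quad\|Q\|\le1/\eta,\quad|P(\alpha)|\ge\eta^r,$$
where $Q=Q(G\alpha)$. Fix such an $\alpha$, and put $W=\sum_i\alpha_iW_i$. Let $\approx$ denote equality up to an error of norm $n^{O(1)}t/\eta$.

We have $QW_i\approx\alpha_i\Phi$. Multiplying by $\alpha_i$ and summing gives $QW\approx\Phi$. Since $\Phi$ and $Q$ are symmetric, also $W^TQ\approx\Phi$. Hence
$$QW_i\approx\alpha_iW^TQ,\qquad QW\approx W^TQ.\tag{16}$$
Applying the first relation $r$ times gives $QW_S\approx\alpha_S(W^T)^rQ$. The linear dependence among the $W_S$ then yields
$$P(\alpha)(W^T)^rQ\approx0 .$$
Put $y_k=\eta\|QW^k\|$. We have shown that $y_r\le n^{O(1)}\eta^{2r}$.

Now we use convexity. Since $Q\succeq0$, we have $Q^2\preceq\|Q\|Q$. Together with (16), this gives, for $k\le r/2$,
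$$\|QW^k\|^2\le\|Q\|\,\|(W^T)^kQW^k\|\le\eta^{-1}\big(\|QW^{2k}\|+n^{O(1)}t/\eta\big).$$
That is, $y_k^2\le y_{2k}+n^{O(1)}t$. Halving the index repeatedly gives $y_1\le n^{O(1)}\eta^2$. Hence $\|\Phi(\alpha)\|\le n^{O(1)}\eta$.

By Cauchy–Schwarz and (13), the exceptional values of $\alpha$ contribute at most $n^{O(1)}\sqrt\eta$ to $\mathbb E_\alpha|\Phi|$. Thus $N_2(v)\le n^{O(1)}\sqrt\eta$. Taking $\eta$ to be a sufficiently small power of $n$ proves (P$_2$).

### Step 3: Higher derivatives

Assume (P$_k$) for some $k\ge2$, and let a target exponent $a_1$ be given. Let $\Lambda\ge1$ be as in Lemma 1. We make three choices in order.

1. Choose $e_1$ with $6d\ell\Lambda n^{-e_1}\le n^{-a_1}$.
2. By (P$_k$), choose $e_2\ge e_1$ such that $N_1(w)\le n^{-e_2}$ implies $N_k(w)\le n^{-e_1}$ for all $\|w\|\le1$. Put $t=n^{-e_2-1}$.
3. By (P$_2$) and (P$_k$), choose $a_2$ such that $N_1(v)\le n^{-a_2}$ implies $N_1(v),N_2(v),N_k(v)\le t$ for all $\|v\|\le1$.

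Apply Lemma 1 to the pair $C=(C_1,C_k)$, with the sum norm. For each $v$ as in the third choice and each $(j,i)$, there is a vector $w$ with $\|w\|\le3\Lambda$ and
$$\|\partial_{ji}C_1v-C_1w\|+\|\partial_{ji}C_kv-C_kw\|\le3\Lambda t .$$
By (14), $\|\partial_{ji}C_1v\|\le N_2(v)\le t$. Hence $N_1(w)\le4\Lambda t$.

The second choice, applied to $w/(3\Lambda)$, gives $N_k(w)\le3\Lambda n^{-e_1}$. Therefore $\|\partial_{ji}C_kv\|\le6\Lambda n^{-e_1}$. Summing over $(j,i)$ in (14) gives $N_{k+1}(v)\le n^{-a_1}$. This proves (P$_{k+1}$).

### Step 4: Derivatives on the subspace determine the mean

For an even integer $k_0$, let
$$\Psi=\prod_{j=1}^{k_0}(1-\mathcal L/j)\,\nabla^2p .$$
This operator preserves degree $0$ and removes degrees $1,\dots,k_0$. It multiplies degree $k>k_0$ by a number of absolute value at most $k^{k_0}$. Put $\mu_k=\mathbb E\langle\alpha,\alpha'\rangle^k$. By (F2),
$$\mathbb E_G\big|\mathbb E_\alpha\Psi(G\alpha)-\mathbb E\nabla^2p(g)\big|^2\le\|\nabla^2p\|_2^2\,\sup_{k>k_0}k^{2k_0}\mu_k.\tag{17}$$

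The odd moments vanish. The even ones satisfy $\mu_{k+2}/\mu_k=(k+1)/(k+\ell)$. For fixed $k_0$, we have $(1+2/k)^{2k_0}=1+O(1/k)$. So once $\ell$ is large, $k^{2k_0}\mu_k$ decreases along even $k\ge2$. The supremum in (17) is then at most $k_0^{2k_0}(k_0/\ell)^{k_0/2}$.

Our bound on $\|\nabla^2p\|_2$ does not depend on $k_0$, and $\ell\ge n^\delta$. We can therefore fix $k_0=k_0(c,\delta)$ so that (17) is at most $n^{-2c-3}/4$. By Markov's inequality and (12), with probability at least $1-n^{-3}$,
$$\mathbb E_\alpha\Psi(G\alpha)\succeq\tfrac12n^{-c}I.\tag{18}$$

For a unit vector $v$, the function $v^T\Psi v$ is obtained from $\partial_v^2p$ by a differential operator of order $2k_0$. Its coefficients are at most $n^{O(1)}$ on the ball of radius $3\sqrt n$. Hence (18) implies
$$\tfrac12n^{-c}\le n^{O(1)}\sum_{k=1}^{2k_0+1}N_k(v).$$
By (P$_1$), …, (P$_{2k_0+1}$), there is a constant $a'$ such that $N_1(v)>n^{-a'}$ for every unit vector $v$.

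By (13), it follows that $\mathbb E_\alpha\|Q(G\alpha)v\|\ge n^{-a'}/2$. Finally, $\|Qv\|^2\le\|Q\|\,v^TQv$ and Cauchy–Schwarz give
$$\tfrac14n^{-2a'}\le\mathbb E_\alpha\|Q(G\alpha)\|\cdot v^T\mathbb E_\alpha Q(G\alpha)\,v\le n^{O(1)}\,v^T\mathbb E_\alpha Q(G\alpha)\,v .$$
Thus $\mathbb E_\alpha Q(G\alpha)\succeq n^{-a}I$ for a constant $a=a(c,\delta)$. ∎
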